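# CRITICAL VALUES AND THE POWERS OF A POLYHEDRAL CONVEX PROCESS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

A production model of von Neumann's type is a multifunction $T:R^n\to R^n$ whose graph is a polyhedral convex cone, that is, a *polyhedral convex process*. The states that can reproduce themselves with growth factor $\lambda$ form the cone
$$K(\lambda)=\{y\mid \lambda y\in T(y)\}.$$
Rockafellar [1974, Theorem 8] stated that this cone varies continuously with $\lambda$, except at finitely many *critical values*. He gave no bound on their number. He asked whether the adjoint $T^*$ has the same critical values, and what such values have to do with the sequence $T,T^2,T^3,\dots$

Finiteness alone is now well understood. It is an instance of the generic continuity of semialgebraic multifunctions (Daniilidis and Pang [2011]), and rank conditions for the continuity of polyhedra go back to Dantzig, Folkman and Shapiro [1967]. The connection with dynamics has been developed under additional hypotheses. Classical turnpike theory uses the order structure of economic models (Radner [1961], McKenzie [1967], Makarov and Rubinov [1970]). Leizarowitz [1994] relates a maximal eigenvalue to convergence of trajectories. Eigenvector tests for controllability and stability are known for processes with full domain (Aubin, Frankowska and Olech [1986], Smirnov [2002]). Eising and Camlibel [2019] treat reachability under weaker conditions on the domain.

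Here we strengthen Theorem 8 with no hypothesis beyond polyhedrality. We construct a finite set $\Sigma\subset(0,\infty)$, common to $T$ and $T^*$, with the following properties.

* It serves for all powers at once. Every positive critical value of $T^m$ or $T^{*m}$ is $\lambda^m$ for some $\lambda\in\Sigma$ (Theorem 2).
* For positive $\lambda\notin\Sigma$, the graphs of $\lambda^{-m}T^m$ converge to a product of two cones. The limit is a step function of $\lambda$, and its jumps are exactly the points of $\Sigma$. This is the main result (Theorem 3).
* For almost every initial state and terminal price, the absolute optimal value over $m$ periods has an exact growth factor, which lies in $\Sigma\cup\{0,\infty\}$ (Theorem 4).

The question about the adjoint is settled along the way. A one-sided critical value of $T$ is always critical for $T^*$, but a two-sided one need not be. Finally, for fixed $r\ge5$, the largest possible number of critical values of a process whose graph has $s$ generators and dimension at most $r$ has exact order $s^{\lfloor (r-1)/2\rfloor}$ (Theorem 5).

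Several ideas in the proofs are borrowed. The face $F(\lambda)$ below is a version of McKenzie's von Neumann facet. Matrix pencils were applied to von Neumann models by McKenzie [1967] and by Thompson and Weil [1972]. Lemma 3 starts from Radner's method of value losses.

## 2. Faces and their eigenvalues

Throughout, $T:R^n\to R^n$ is a polyhedral convex process with graph $G=G(T)$, and
$$T^*(p)=\{q\mid u\cdot q\ge v\cdot p\ \text{ for all }(u,v)\in G\}.$$
Powers are again polyhedral, and $(T^m)^*=T^{*m}$ (Rockafellar [1974, Theorems 3 and 4]). A *trajectory* is a sequence whose steps $(y_j,y_{j+1})$ belong to $G$.

A real number $\lambda$ is *right critical* if, for some $y\in K(\lambda)$, the distance from $y$ to $K(\mu)$ does not tend to zero as $\mu\downarrow\lambda$. *Left critical* is defined similarly, and *critical* means one or the other. Since the sets are cones, this agrees with Rockafellar's definition through intersections with the unit ball.

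Put $L_\lambda=\{(y,\lambda y)\mid y\in R^n\}$. Let $F(\lambda)$ be the smallest face of $G$ containing $G\cap L_\lambda$, and let $M(\lambda)$ be its linear span. We write $K^*(\lambda)$ and $F^*(\lambda)$ for the corresponding objects of $T^*$.

For a subspace $M\subset R^n\times R^n$ and complex $\zeta$, let $d_M(\zeta)$ be the dimension of the kernel of $(u,v)\mapsto\zeta u-v$ on the complexification of $M$. A maximal minor that is not identically zero shows that $d_M$ is constant except at no more than $\min(n,\dim M)$ points, where it is larger. These points are the *proper eigenvalues* of $M$.

Identify $(p,q)$ with the functional $(u,v)\mapsto u\cdot q-v\cdot p$, and let $M^*$ be the annihilator of $M$. Rank and nullity give
$$d_{M^*}(\zeta)=d_M(\zeta)+n-\dim M.$$
Hence $M$ and $M^*$ have the same proper eigenvalues.

Write $G=\{g\mid \ell_i(g)\ge0\text{ for all }i\}$ with finitely many linear functionals $\ell_i$. By Farkas' lemma, they generate $G(T^*)$. Let $I=I(\lambda)$ index those that vanish on $G\cap L_\lambda$. The following is the usual strict complementarity of linear inequalities.

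**LEMMA 1.** *There is $y\in K(\lambda)$ with $\ell_i(y,\lambda y)>0$ for all $i\notin I$. There are $p\in K^*(\lambda)$ and numbers $x_i>0$ with*
$$\lambda u\cdot p-v\cdot p=\sum_{i\in I}x_i\ell_i(u,v). \tag{1}$$
*Moreover, $M(\lambda)=\{g\mid\ell_i(g)=0,\ i\in I\}$, and $F^*(\lambda)$ is generated by the $\ell_i$, $i\in I$. Thus $F^*(\lambda)$ spans $M(\lambda)^*$, and*
$$F(\lambda)\subset F(\mu)\iff F^*(\lambda)\supset F^*(\mu). \tag{2}$$

*Proof.* Adding one suitable vector for each $i\notin I$ gives $y$. Therefore $F(\lambda)$ is cut out of $G$ by the equations $\ell_i=0$, $i\in I$, and has the stated span.

If $g\in L_\lambda$ satisfies $\ell_i(g)\ge0$ for $i\in I$, adding a large multiple of $(y,\lambda y)$ brings it into $G$. So all these $\ell_i(g)$ vanish. By Stiemke's alternative, some strictly positive combination of these $\ell_i$ vanishes on $L_\lambda$. This is (1).

The $\ell_i$, $i\in I$, generate the face of $G(T^*)$ annihilating $(y,\lambda y)$. That face contains $G(T^*)\cap L_\lambda$, and by (1) it has $(p,\lambda p)$ in its relative interior. It is therefore $F^*(\lambda)$. Thus $F(\lambda)$ and $F^*(\lambda)$ are conjugate faces, which gives (2). ∎

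We shall also use Kronecker's canonical form of a matrix pencil (Gantmacher [1959, Chapter XII]). Consider the equations
$$(\ell_i(y_j,y_{j+1}))_{i\in I}=r_j .$$
After invertible complex changes of the unknowns and of the equations, they split into independent blocks of four kinds:

* **(i)** $u^l_{j+1}=u^{l+1}_j+r^l_j$ for $1\le l<\kappa$, in unknowns $u^1,\dots,u^\kappa$, the last of which is free;
* **(ii)** $u_{j+1}=Ju_j+r_j$, with $J$ a Jordan block;
* **(iii)** $u_j=Nu_{j+1}+r_j$, with $N$ nilpotent;
* **(iv)** $u_{j+1}=Nu_j+r_j$, with $N$ nilpotent (possibly of size zero), together with one further equation.

The proper eigenvalues of $M=M(\lambda)$ are the eigenvalues of the blocks (ii). At every other $\zeta$, the solutions of $(y,\zeta y)\in M$ are spanned by the vectors $(1,\zeta,\dots,\zeta^{\kappa-1})$ of the blocks (i). Taking real parts, we obtain a fact valid for every subspace $M$:

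**(P)** *If a real $\lambda$ is not a proper eigenvalue and $(y,\lambda y)\in M$, there is a real vector polynomial $Y$ with $Y(\lambda)=y$ and $(Y(\mu),\mu Y(\mu))\in M$ for all $\mu$.*

## 3. Critical values and the adjoint operation

The critical values have an exact algebraic description, provided $T$ and $T^*$ are considered together.

**THEOREM 1.** *For a real number $\lambda$, the following are equivalent:*

*(a) $\lambda$ is a proper eigenvalue of $M(\lambda)$;*

*(b) $\lambda$ is right critical for $T$ or for $T^*$;*

*(c) $\lambda$ is left critical for $T$ or for $T^*$.*

*If these fail, $F(\mu)$ is constant for $\mu$ near $\lambda$.*

*Proof.* Suppose (a) fails. By Lemma 1, the vectors $y$ with $\ell_i(y,\lambda y)>0$ for all $i\notin I$ are dense in $K(\lambda)$. For such $y$, the polynomial in (P) satisfies $Y(\mu)\in K(\mu)$ near $\lambda$. Hence $\lambda$ is not critical for $T$. The same argument applies to $T^*$, because $M(\lambda)^*$ has the same proper eigenvalues. So (b) and (c) fail.

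Suppose (b) fails. Strict inequalities at $(y,\lambda y)$ persist at nearby points, so $F(\mu)\supset F(\lambda)$ for $\mu$ slightly above $\lambda$. Likewise $F^*(\mu)\supset F^*(\lambda)$. By (2), $F(\mu)=F(\lambda)$.

With $M=M(\lambda)$, Lemma 1 then gives $\dim K(\mu)=d_M(\mu)$. Lower semicontinuity implies $d_M(\mu)\ge d_M(\lambda)$ on an interval of values $\mu$. Thus (a) fails. The argument from the left is identical. ∎

In particular, a value critical for $T$ from just one side is critical for $T^*$ from the other. Two-sided values need not be shared.

*Counterexample 1.* On $R^2$, let $T(y)=\{z\mid z_1\le0,\ z_2=y_1\}$ if $y_2\ge0$, and $T(y)=\emptyset$ otherwise. Then $K(\lambda)$ is given by
$$y_1=\lambda y_2,\qquad y_2\ge0,\qquad \lambda^2y_2\le0.$$
It is a ray at $\lambda=0$ and is $\{0\}$ elsewhere. On the other hand,
$$G(T^*)=\{(p,q)\mid p_1\ge0,\ q_1=p_2,\ q_2\ge0\},$$
so $K^*(\lambda)$ is always the ray through $(1,\lambda)$. Thus $0$ is critical for $T$, while $T^*$ has no critical values.

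## 4. One finite set for all powers

A quarter turn of the plane has no critical values, although its fourth power has one. Complex eigenvalues must therefore be admitted. We define the *spectrum*
$$\Sigma=\Sigma(T)=\{\lambda>0\mid M(\lambda)\text{ has a proper eigenvalue of modulus }\lambda\}.$$
The components of $(0,\infty)\setminus\Sigma$ will be called *gaps*. By Theorem 1, $F(\lambda)$ is constant on each gap.

**THEOREM 2.** *The set $\Sigma$ is finite, $\Sigma(T^*)=\Sigma$, and*
$$\Sigma(T^m)=\{\lambda^m\mid\lambda\in\Sigma\}\qquad(m=-1,1,2,\dots).$$
*For $\lambda>0$ and $m\ge1$, the number $\lambda^m$ is critical for at least one of $T^m$ and $T^{*m}$ if and only if $M(\lambda)$ has a proper eigenvalue $\zeta$ with $\zeta^m=\lambda^m$.*

*Proof.* There are finitely many faces, each with finitely many proper eigenvalues. The assertion about $T^*$ follows from Lemma 1, and that about $T^{-1}$ by reversing pairs.

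Let $m\ge1$. Replacing $T$ by $\lambda^{-1}T$, we may take $\lambda=1$. Write $F=F(1)$ and $M=M(1)$, and take $y,p$ from Lemma 1. Let $F^m$ and $M^m$ denote the $m$-fold compositions of these relations.

Summing (1) along a trajectory shows that $F^m$ is the face of $G(T^m)$ on which $u\cdot p=v\cdot p$. This face contains $G(T^m)\cap L_1$. If $w_0,\dots,w_m$ has its steps in $M$, then $y+\varepsilon w_j$ has its steps in $F$ for small $|\varepsilon|$. Thus $F^m$ spans $M^m$ and has $(y,y)$ in its relative interior. The subspace attached to $T^m$ at $1$ is consequently $M^m$.

For $\xi\neq0$, consider the two-sided complex sequences with steps in $M$ and $w_{j+m}=\xi w_j$. The shift is diagonalizable on this space, since its $m$-th power is multiplication by $\xi$. The space therefore has dimension $\sum_{\zeta^m=\xi}d_M(\zeta)$.

The map $w\mapsto w_0$ has image of dimension $d_{M^m}(\xi)$. Its kernel corresponds to the sequences $w_0,\dots,w_m$ with steps in $M$ and $w_0=w_m=0$, so its dimension is independent of $\xi$. Hence $\xi$ is a proper eigenvalue of $M^m$ exactly when one of its $m$-th roots is a proper eigenvalue of $M$. Theorem 1, applied to $T^m$, completes the proof. ∎

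## 5. Trajectories inside a gap

In this section we assume $1\notin\Sigma$ and write $I=I(1)$, $M=M(1)$. The letter $C$ denotes constants independent of the trajectory and of its length.

The first point is that quantities and prices can both be made to follow any slowly varying profile.

**LEMMA 2.** *There is $\theta\in(0,1)$ with the following property. For every positive two-sided sequence $(h_j)$ with $\theta\le h_{j+1}/h_j\le\theta^{-1}$, there are vectors $e_j,p_j$ of norm at most $Ch_j$ such that*
$$(e_j,e_{j+1})\in M,\qquad \ell_i(e_j,e_{j+1})\ge h_j\quad(i\notin I), \tag{3}$$
$$u\cdot p_j-v\cdot p_{j+1}\ge h_j\sum_{i\in I}\ell_i(u,v)\quad\text{for all }(u,v)\in G. \tag{4}$$

*Proof.* Scale $y,p$ in Lemma 1 so that $\ell_i(y,y)\ge2$ for $i\notin I$ and $x_i\ge2$ for $i\in I$. Apply (P) to $M$ and to $M^*$. This gives polynomials $\sum Y_l\mu^l$ and $\sum P_l\mu^l$, with values $y$ and $p$ at $1$, whose coefficients satisfy
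$$(Y_l,Y_{l-1})\in M,\qquad (P_l,P_{l-1})\in M^*.$$
Missing coefficients are taken to be zero. Put
$$e_j=\sum_l h_{j+l}Y_l,\qquad p_j=\sum_l h_{j-l}P_l.$$
Then $(e_j,e_{j+1})\in M$ and $(p_{j+1},p_j)\in M^*$. After division by $h_j$, these pairs tend to $(y,y)$ and $(p,p)$ as $\theta\to1$, uniformly in $j$ and in the sequence $h$.

This proves (3). Since the $\ell_i$, $i\in I$, span $M^*$, every element of $M^*$ near $(p,p)$ is a combination of them with coefficients at least $1$. This proves (4). ∎

Increase $\theta$, if necessary, so that $[\theta,\theta^{-1}]$ lies in the gap and contains the modulus of no proper eigenvalue of $M$.

One choice of $\theta$ works for all the processes $\lambda^{-1}T$ with $\lambda$ near $1$. Indeed, if $\theta_0$ works for $T$ and $\sqrt{\theta_0}\le\lambda\le1/\sqrt{\theta_0}$, then $\sqrt{\theta_0}$ works for $\lambda^{-1}T$. To see this, apply (3) to $\lambda^jh_j$ and (4) to $\lambda^{-j}h_j$, and rescale.

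**LEMMA 3.** *Every trajectory $y_0,\dots,y_m$ with $|y_0|+|y_m|\le1$ can be written as $y_j=w_j+c_j$, where*
$$|w_j|\le C\theta^{\min(j,m-j)}. \tag{5}$$
*Here $(c_j)_{j\ge0}$ is an infinite sequence with steps in $M$, satisfying $|c_j|\le C$ for $j\ge m$ and $c_j=0$ for $j>m+n$.*

*Proof.* Put $\gamma_j=\theta^{\min(j,m-j)}$. Summing (4) with $h_j=1/\gamma_j$ gives
$$\sum_{j<m}\gamma_j^{-1}\sum_{i\in I}\ell_i(y_j,y_{j+1})\le y_0\cdot p_0-y_m\cdot p_m\le C.$$
Every term is nonnegative. Hence the right sides of the Kronecker equations satisfy $|r_j|\le C\gamma_j$. Note also that $\gamma_i\le\theta^{-|i-j|}\gamma_j$.

In the blocks (ii), (iii) and (iv), let $w$ agree with $y$. A block (iv), or a block (ii) with eigenvalue of modulus below $\theta$, can be solved forward. Writing $J$ for its matrix, we get
$$|u_j|\le\|J^j\|\,|u_0|+C\gamma_j\sum_{l\ge0}\|J^l\|\theta^{-l-1}\le C\gamma_j.$$
The other blocks (ii) have eigenvalues of modulus above $\theta^{-1}$. These and the blocks (iii) can be solved backward from $u_m$, with the same bound.

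In a block (i), let $w$ solve the same equations as $y$, but with zero initial value and zero free coordinate. Each coordinate of $w_j$ is then a sum of at most $n$ recent right sides, so (5) holds.

The difference $c=y-w$ is confined to the blocks (i), solves the homogeneous equations, and satisfies $|c_m|\le C$. Continue it after time $m$ by setting the free coordinates to zero. It remains bounded and vanishes within $n$ steps. Finally, take real parts. ∎

No bound is asserted for $c_j$ between $0$ and $m$. A trajectory with bounded ends may be arbitrarily large in the middle, and the next proof has to allow for this.

## 6. The limit of the powers

For $\lambda>0$ define the closed convex cones
$$A(\lambda)=\operatorname{cl}\{y_0\mid (y_j)_{j\ge0}\text{ is a trajectory and }\lambda^{-j}y_j\to0\text{ as }j\to+\infty\},$$
$$B(\lambda)=\operatorname{cl}\{y_0\mid (y_j)_{j\le0}\text{ is a trajectory and }\lambda^{-j}y_j\to0\text{ as }j\to-\infty\}.$$
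The first increases with $\lambda$ and the second decreases. For a linear transformation and $\lambda\notin\Sigma$, they are the stable and unstable subspaces of $\lambda^{-1}T$.

Convergence of sets is meant in the sense of Painlevé and Kuratowski. Thus every point of the limit is a limit of points of the sets, and every cluster point of such points belongs to the limit. We write $B^\circ=\{p\mid z\cdot p\le0\text{ for all }z\in B\}$.

**THEOREM 3.** *Let $T:R^n\to R^n$ be any polyhedral convex process.*

*(a) For every positive $\lambda\notin\Sigma$, as $m\to\infty$,*
$$G(\lambda^{-m}T^m)\to A(\lambda)\times B(\lambda),\qquad G(\lambda^{-m}T^{*m})\to B(\lambda)^\circ\times(-A(\lambda)^\circ).$$

*(b) The pair $(A(\lambda),B(\lambda))$ is constant on each gap.*

*(c) Its values on two adjacent gaps are always different.*

*Proof of (a) and (b).* Normalize $\lambda=1$. If $(y_j)_{j\ge0}$ and $(z_j)_{j\le0}$ are trajectories tending to zero, then $y_j+z_{j-m}$, $0\le j\le m$, is a trajectory whose ends tend to $y_0$ and $z_0$. Hence every point of $A(1)\times B(1)$ is a limit of points of $G(T^m)$.

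Conversely, suppose trajectories $y^m_0,\dots,y^m_m$ satisfy $(y^m_0,y^m_m)\to(y,z)$ along a subsequence of lengths $m$. By homogeneity, assume $|y_0^m|+|y_m^m|\le1$. Put $\rho=\sqrt\theta$. We claim that
$$y\in A(\mu)\quad\text{for every }\mu>\rho. \tag{6}$$

Decompose $y^m=w^m+c^m$ by Lemma 3. Along a further subsequence, $w_j^m\to w_j$ for every $j$, with $|w_j|\le C\theta^j$. For $i\in I$ the functional $\ell_i$ vanishes on the steps of $c^m$. It is therefore nonnegative on the steps of $w^m$, and hence on those of $w$.

Thus the infinite sequence $w+c^m$ satisfies all the inequalities indexed by $I$. Let $d_j^m\ge0$ be the largest amount by which its $j$-th step violates any of the others.

For $j<m$, this sequence differs from the trajectory $y^m$ by $w-w^m$. For $j\ge m$, we have the bounds on $w$ and $c^m$. It follows that
$$d_j^m\le C(\theta^j+\theta^{|j-m|}),\qquad d_j^m\to0\text{ for each fixed }j.$$
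Therefore the numbers $\varepsilon_m=\sup_{j\ge0}\rho^{-j}\min(d_j^m,C\theta^j)$ tend to zero, and
$$d_j^m\le h_j^m:=\varepsilon_m\rho^j+C\rho^{|j-m|}.$$

Successive ratios of $h^m$ lie in $[\rho,\rho^{-1}]$. Let $e^m$ be the corresponding sequence in (3). Then $w+c^m+e^m$ is an infinite trajectory. For fixed $m$, it is $O(\rho^j)$ as $j\to\infty$. Its initial point
$$y_0^m+(w_0-w_0^m)+e_0^m$$
tends to $y$, because $|e^m_0|\le Ch_0^m\to0$. This proves (6).

In particular, $y\in A(1)$. Applying the argument to $T^{-1}$ gives $z\in B(1)$, and the first limit is established. The second follows because polarity is continuous on closed convex cones (Walkup and Wets [1967]).

Since $\rho$ can be chosen uniformly for $\lambda$ near $1$, we have also shown that $A(\lambda)\subset A(\mu)$ whenever $\lambda$ is near $1$ and $\mu>\rho\lambda$. So $A$ is locally constant. Reversing time gives the same for $B$. This proves (b).

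*Proof of (c).* Suppose $1\in\Sigma$, but the pair has the same value $(A,B)$ on both adjacent gaps. Fix $1<\mu<\nu$ in the upper gap. We first show that $F(1)=F(\mu)$.

If $(z_j)_{j\le0}$ is a trajectory with $\nu^{-j}z_j\to0$, the series
$$\sum_{j\le-1}\mu^{-j-1}(z_j,z_{j+1})$$
converges to a point of $G$ of the form $(u,\mu u+z_0)$. The cone $G+L_\mu$ is polyhedral, hence closed. Thus $\{0\}\times B\subset G+L_\mu$.

Let $y\in K(1)$. The constant trajectory shows that $y$ belongs to the cone $B$ of the lower gap. Hence $(u,\mu u+y)\in G$ for some $u$. Now
$$(u,\mu u+y)+\frac{(y,y)}{\mu-1}\in G\cap L_\mu .$$
Both summands must belong to the face $F(\mu)$. Therefore $F(1)\subset F(\mu)$. By (a), the limit for $T^*$ is also the same on both gaps, so $F^*(1)\subset F^*(\mu)$. By (2), $F(1)=F(\mu)$.

Write $M=M(1)=M(\mu)$. Since $1\in\Sigma$, there is a block (ii) with eigenvalue $\zeta$ of modulus $1$. A left eigenvector of this block gives a complex vector $\pi$ with
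$$v\cdot\pi=\zeta\,u\cdot\pi\quad\text{for all }(u,v)\in M,$$
the product being bilinear. Iterating the block and taking a real or imaginary part gives a real sequence $(w_j)_{j\ge0}$ with steps in $M$, of at most polynomial growth, such that $w_0\cdot\pi\ne0$.

Take $p$ from Lemma 1 at $\lambda=1$. For complex $\delta$ put
$$p_j=p+\operatorname{Re}(\delta\zeta^{-j}\pi).$$
The pairs $(p_{j+1},p_j)$ lie in $M^*$. If $|\delta|\le\delta_0$, with $\delta_0>0$ small, they are close enough to $(p,p)$ to lie in $G(T^*)$. Thus $y_j\cdot p_j$ is nonincreasing along every trajectory. Apply this to trajectories tending to zero, and vary the argument of $\delta$. For the cone $A$ of the lower gap we get
$$y\cdot p\ge\delta_0|y\cdot\pi|\quad\text{for all }y\in A. \tag{7}$$

Finally, take $\bar y$ from Lemma 1 at $\mu$. Since $(\bar y,\mu\bar y)\in M$ and $\mu\ne1,\zeta$, we have $\bar y\cdot p=\bar y\cdot\pi=0$. For large $C$, both sequences $C\mu^j\bar y\pm w_j$ are trajectories. Hence $C\bar y\pm w_0\in A(\nu)=A$. Adding the two instances of (7) gives $w_0\cdot\pi=0$, a contradiction. ∎

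Without polyhedrality, convergence can fail on a whole interval.

*Counterexample 2.* Choose a convex increasing function $g\ge0$ on $[0,\infty)$ such that each of the inequalities
$$g(2^m)\le4^m,\qquad g(2^{m-1})\ge8^m$$
holds for infinitely many $m$. It suffices alternately to raise the slope sharply and to keep it constant for a long time. For $x\ge0$, $h>0$ and real $w$, put
$$T(x,h,w)=\{(2x,h,w')\mid w'\ge h\,g(2x/h)\},$$
and close the graph. This is a closed convex process.

Let $4<\lambda<8$ and $a=(1,1,0)$. Along the first set of integers, $(a,0)$ is a limit of points of $G(\lambda^{-m}T^m)$. Along the second it is not, since starting near $a$ forces $w'\ge8^m/2$ after $m$ periods.

## 7. Growth of optimal values

The optimal value over $m$ periods, with initial state $a$ and terminal prices $c$, is
$$v_m(a,c)=\sup\{c\cdot z\mid z\in T^m(a)\}.$$
By linear programming duality (Rockafellar [1974, Theorem 5]), it equals $\inf\{a\cdot q\mid q\in T^{*m}(c)\}$ unless both quantities are infinite. We set $|\pm\infty|=\infty$. Define
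$$\alpha(a)=\inf\{\lambda\mid a\in A(\lambda)\},\qquad \beta(c)=\inf\{\lambda\mid c\in B(\lambda)^\circ\},$$
where $\lambda$ ranges over the gaps. By Theorem 3, both numbers belong to $\Sigma\cup\{0,\infty\}$.

**THEOREM 4.** *For Lebesgue almost every $(a,c)\in R^n\times R^n$,*
$$\lim_{m\to\infty}|v_m(a,c)|^{1/m}=\max\{\alpha(a),\beta(c)\}.$$

*Proof.* Discard the boundaries of the finitely many cones $A(\lambda)$ and $B(\lambda)^\circ$ belonging to gaps. These are null sets.

Let $\lambda\notin\Sigma$ exceed the stated maximum. Then $a$ is interior to a simplex with vertices $a_i\in A(\lambda)$. Approximate each $(a_i,0)$ by points of $G(\lambda^{-m}T^m)$ and take convex combinations. This gives, for large $m$, points $z_m\in T^m(a)$ with $z_m=o(\lambda^m)$. Similarly there are $q_m\in T^{*m}(c)$ with $q_m=o(\lambda^m)$. The inequalities
$$c\cdot z_m\le v_m(a,c)\le a\cdot q_m$$
give the upper bound.

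For the lower bound, fix $a$ and rational numbers $0<\lambda<\mu<\alpha(a)$ with $\mu\notin\Sigma$. By Theorem 3, $T^m(a)$ has distance at least $\mu^m$ from the origin for large $m$. If it is empty, then $|v_m|=\infty$. Otherwise there is a unit vector $e$ with $z\cdot e\ge\mu^m$ throughout $T^m(a)$, and so
$$v_m(a,c+te)\ge v_m(a,c)+t\mu^m\qquad(t>0).$$
Within any fixed ball, the set of $c$ with $|v_m(a,c)|\le\lambda^m$ therefore has measure $O((\lambda/\mu)^m)$. By the Borel–Cantelli lemma, $\liminf|v_m(a,c)|^{1/m}\ge\alpha(a)$ for almost every $c$.

The dual formula gives, in the same way, the lower bound $\beta(c)$ for each $c$ and almost every $a$. Fubini's theorem finishes the proof. ∎

An exceptional set is unavoidable. For the quarter turn with $a=c\ne0$, the value vanishes precisely when $m$ is odd.

## 8. The number of critical values

We call $\lambda$ an *equilibrium growth factor* if $\lambda>0$ and there are $y\in K(\lambda)$ and $p\in K^*(\lambda)$ with $y\cdot p>0$.

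Such a number is critical for both $T$ and $T^*$, and so belongs to $\Sigma$. Indeed, the definition of $T^*$ gives $y'\cdot p\le0$ for $y'\in K(\mu)$ when $\mu>\lambda$. It also gives $y\cdot p'\le0$ for $p'\in K^*(\mu)$ when $\mu<\lambda$.

**THEOREM 5.** *(a) Suppose $G$ has $s$ generators and dimension at most $r$. Then the number of critical values of $T$ and $T^*$, and the number of points of $\Sigma$, are at most $C_r s^{\lfloor(r-1)/2\rfloor}$, where $C_r$ depends only on $r$.*

*(b) Let $k\ge2$, $m\ge1$ and $n=2k-1$. There is a process on $R^n$ with at least $m^k$ equilibrium growth factors whose graph has dimension at most $2k+1$ and is generated by $n(m+1)$ nonnegative pairs. Its domain is $R^n_+$, and $T(0)=\{0\}$.*

*Consequently the order in (a) is exact for every fixed $r\ge5$.*

*Proof of (a).* Modulo its lineality space, $G$ is a cone over a polytope of dimension at most $r-1$ with at most $s$ vertices. By the upper bound theorem (McMullen [1970]), it has $O(s^{\lfloor(r-1)/2\rfloor})$ faces. The span of each face has at most $r$ proper eigenvalues. Apply Theorem 1 and the definition of $\Sigma$.

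*Proof of (b).* We construct a polyhedron with $m^{k-1}$ edges in a plane projection, and then inequalities that make a point visit all these edges $m$ times. The first step is in the spirit of the deformed products of Amenta and Ziegler [1999].

*The polyhedron.* Put
$$\varphi_t(x,z)=z-(2t+1)x+t(t+1),$$
so that $\varphi_t(x,x^2)=(x-t)(x-t-1)$. We use variables $(x_i,z_i)$, $1\le i<k$. Start with $N_1=m$, $D_1=\{0,\dots,m-1\}$ and the inequalities
$$\varphi_t(x_1,z_1)\ge0\qquad(t\in D_1). \tag{8}$$
For $1\le i<k-1$, let $g$ range over $0,2N_i,\dots,2(m-1)N_i$, and impose
$$\varphi_{g+l}(x_{i+1},z_{i+1})-\varphi_l(x_i,z_i)\ge0\qquad(l=0,\ N_i-1). \tag{9}$$
Set $N_{i+1}=2mN_i$ and $D_{i+1}=\{g+l\mid l\in D_i,\ g\text{ as above}\}$. Then $D_i\subset[0,N_i-1]$ has $m^i$ elements.

The left side of (9) is affine in $l$. By induction, $\varphi_t(x_i,z_i)$ is therefore a nonnegative combination of the left sides of (8) and (9) whenever $t\in D_i$.

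Suppose that $x_i\in[0,N_i]$, that $x_{i+1}=g'+x_i$ with $g'$ one of the allowed values of $g$, and that both points lie on the parabola $z=x^2$. With $d=g'-g$, the left side of (9) is
$$d\,(d+2(x_i-l)-1).$$
This is nonnegative, since $d$ is a multiple of $2N_i$ and $|2(x_i-l)-1|<2N_i$.

Write $x,z,N,D$ for the objects with index $k-1$. By induction, for each $t\in D$ both $(t,t^2)$ and $(t+1,(t+1)^2)$ extend to solutions of (8) and (9). So does the segment between them.

*The moving inequalities.* Let $\tau$ be a real parameter. For $j=1,\dots,m$, put $u_j=\tau-11Nj$ and impose
$$\omega_j^\pm:=\tfrac3{16}-z+\tfrac12u_j(x+u_j)\pm2N(x-u_j)\ge0. \tag{10}$$
For each $j$ and each $t\in D$, consider
$$\tau=11Nj+t+\tfrac34,\qquad x=u_j=t+\tfrac34,\qquad z=x^2+\tfrac3{16}. \tag{11}$$
This point lies on the segment just described, so it extends to a solution of (8) and (9). At it, $\varphi_t$ and $\omega_j^\pm$ vanish. For $j'\ne j$ we have $|u_{j'}|\ge10N$, whence
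$$\omega_{j'}^\pm\ge\tfrac12u_{j'}^2-\tfrac52N|u_{j'}|-3N^2>0.$$

The number $\gamma=2t+1-\frac12(t+\frac34)$ lies in $[-2N,2N]$. Adding a suitable convex combination of $\omega_j^\pm$ to $\varphi_t$ therefore gives
$$\Psi=\tfrac3{16}+t(t+1)-(2t+1)x+\tfrac12u_j(x+u_j)+\gamma(x-u_j).$$
At the parameter in (11), $\Psi$ vanishes identically in $x$. At the point in (11), $\partial\Psi/\partial\tau=\frac12$.

Now use $\xi=x+\tau$ as a variable in place of $x$. The left sides of (8)–(10) become affine in $\tau$. The derivative just computed is unchanged, because $\partial\Psi/\partial x=0$ there.

Introduce a homogenizing variable $h$, equal to $1$ at the points above. The $nm$ inequalities take the form $\psi_i(\tau)\cdot p\ge0$ with $p\in R^n$. Each $\psi_i$ is affine in $\tau$, and its derivative lies in the plane spanned by the coordinate vectors $e_h,e_\xi$. For each of the $m^k$ parameters (11), we have found a vector $p$ and weights $\sigma_i\ge0$ with
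$$\psi_i(\tau)\cdot p\ge0,\qquad \sum_i\sigma_i\psi_i(\tau)=0,\qquad \sum_i\sigma_i\psi_i'\cdot p=\tfrac12. \tag{12}$$

*The production model.* Choose $H$ larger than the $\xi$-coordinates of all these vectors $p$. Inequalities (8) and (9) hold strictly when all $x_i=0$ and the $z_i$ are positive and increase fast enough. At such a point, (10) also holds strictly for a sufficiently large parameter $\tau_1>H$. Let $\bar p$ be the corresponding vector, with $h=1$ and $\xi=\tau_1$. Choose $\tau_2>\tau_1$ so close that $\psi_i(\tau_2)\cdot\bar p>0$ for all $i$.

The vectors
$$a_i=\psi_i(\tau_1),\qquad b_i=\psi_i(\tau_2),\qquad b=e_\xi-He_h$$
all have positive product with $\bar p$. They therefore lie in the cone generated by some basis $f_1,\dots,f_n$.

Let $G$ be generated by the pairs $(a_i,b_i)$ and $(f_l,f_l+Cb)$, with $C$ large. In this basis all generators are nonnegative and have nonzero input. The domain is $R^n_+$, and $T(0)=\{0\}$. Output minus input always lies in the span of $e_h,e_\xi$, so $\dim G\le n+2$.

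For a parameter $\tau$ in (11), put $\lambda=(\tau_2-\tau)/(\tau_1-\tau)$. These $m^k$ numbers are distinct and exceed $1$, and
$$\lambda a_i-b_i=(\lambda-1)\psi_i(\tau).$$
By (12), the vector $y=\sum\sigma_ia_i$ belongs to $K(\lambda)$, and $y\cdot p=(\tau_1-\tau)/2>0$.

Also $(\lambda a_i-b_i)\cdot p\ge0$. Since $b\cdot p<0$, the corresponding inequalities for the remaining generators hold when $C$ is large, simultaneously for all the parameters. Thus $p\in K^*(\lambda)$. This proves (b), and the last assertion follows on taking $k=\lfloor(r-1)/2\rfloor$. ∎

Since $\dim G\le2n$, part (a) also gives the bound $O(s^{n-1})$ for a fixed number $n$ of goods. By (b), this order is exact for $n=3$. We do not claim that it is exact for larger $n$.
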